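# Identification of "Probabilities of Causation" in Case–Control Studies with Proxy Covariates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilities of causation depend on two potential outcomes, of which only one is observed. Shingaki et al. [2026a] identified the probability of necessity (PN) and the probability of sufficiency (PS) from case–control data with a binary exposure and a binary outcome. Their theorem requires two proxy covariates that satisfy non-degeneracy conditions, one of them being independent of the other observed variables given the potential outcome type. Their proof uses matrix factorizations and two successive identification lemmas. This paper proves the theorem from one mean, one covariance and one determinant, under conditions implied by theirs. It also proves their second theorem, in which one covariate is an instrumental variable, by using the fact that the "doomed" subjects are all cases. That argument replaces a system of quadratic equations by one linear equation. Given the other assumptions, it also yields a necessary and sufficient condition for identifying the joint distribution of the potential outcomes.

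## 1 INTRODUCTION

A case–control study samples subjects with and without an outcome separately. It reveals the distribution of the exposure and the covariates within each group, but not the share of each group in the population. This complicates the evaluation of the probability of necessity (PN), the probability of sufficiency (PS), and the probability of necessity and sufficiency (PNS) [Pearl, 2009].

Tian and Pearl [2000] bounded these probabilities, and identified them under monotonicity when the causal risks are known. Shingaki and Kuroki [2021, 2023] replaced monotonicity with proxy covariate information, and Shingaki et al. [2026b] considered confounding together with selection bias. For case–control data, Sui et al. [2026] identified the PN under monotonicity, no unmeasured confounding, and a known outcome prevalence.

Shingaki et al. [2026a] need none of these three assumptions. Under conditional independence and non-degeneracy conditions, their main theorem identifies the PN and PS from two proxy covariates. Their second theorem identifies the joint distribution of the potential outcomes when one of the covariates is an instrumental variable (IV) and a further condition holds.

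The original proofs are the only earlier ones known to us. They factor moment matrices into products of three matrices and cancel factors to obtain linear relations. They then solve for the latent distributions of a proxy, and invert the factorization to obtain the target probabilities. The prevalence comes from a system of quadratic equations.

This paper gives shorter proofs of both theorems, under conditions implied by the original ones. They rest on two observations.

1. Once the exposure and the outcome are fixed, only one binary potential outcome is unknown, and every function of a binary variable is affine. The target probability therefore appears directly in two scalar linear equations with observable coefficients. No matrix is factored, and no latent distribution has to be identified first.
2. Subjects who would have the outcome under either exposure are all cases, and the IV has its population distribution among them. That distribution can therefore be found before the prevalence, which makes the equation for the prevalence linear.

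Several ingredients come from earlier work. Shingaki et al. [2026a] already exploit the fact that each potential outcome type occurs in two exposure–outcome cells. Describing a two-component mixture by two unknown scalars is a familiar device [Hall and Zhou, 2003, Henry et al., 2014]. Jochmans et al. [2017] determine such scalars from tail restrictions, whereas here they are determined by the other exposure group. The idea that independence in the population can reveal the prevalence from case–control data appears in Chatterjee and Carroll [2005].

The proofs are given in full in Supplementary Material A and use no result from these papers.

## 2 PRELIMINARIES

Let $X\in\{x_0,x_1\}$ be the exposure and $Y\in\{y_0,y_1\}$ the outcome. Let $Z\in\{z_1,z_2\}$ and $W\in\{w_1,w_2,w_3\}$ be observed covariates. We use the coding $x_1=y_1=z_1=1$ and $x_0=y_0=z_2=0$, and write $x'=1-x$.

The potential outcome under exposure $x$ is $Y_x$, and we assume consistency: $Y=Y_x$ whenever $X=x$. The potential outcome type $U=(Y_1,Y_0)$ takes four values:

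$$
u_1=(1,1)\ \text{(doomed)},\quad u_2=(1,0)\ \text{(causative)},\quad u_3=(0,1)\ \text{(preventive)},\quad u_4=(0,0)\ \text{(immune)}.
$$

Following Pearl [2009], define

$$
\mathrm{PN}=p(Y_0=0\mid x_1,y_1),\qquad \mathrm{PS}=p(Y_1=1\mid x_0,y_0),\qquad \mathrm{PNS}=p(u_2).
$$

A quantity is *identifiable* under a set of conditions if it is determined by $p(x,z,w\mid y)$ among the distributions satisfying those conditions.

We call the event $\{X=x,Y=y\}$ the *cell* $(x,y)$. With $V=(\mathbf 1\{W=w_1\},\mathbf 1\{W=w_2\})$, each cell has two observable vectors in $\mathbb R^2$:

$$
\mu_{xy}=E[V\mid x,y],\qquad d_{xy}=\operatorname{Cov}(V,Z\mid x,y). \tag{1}
$$

The same two moments of the missing potential outcome are unknown scalars:

$$
q_{xy}=E[Y_{x'}\mid x,y],\qquad \kappa_{xy}=\operatorname{Cov}(Y_{x'},Z\mid x,y). \tag{2}
$$

Finally, $[a,b]=a_1b_2-a_2b_1$ denotes the determinant of $a,b\in\mathbb R^2$.

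## 3 IDENTIFICATION

### 3.1 TWO PROXY COVARIATES

The first theorem uses three conditions.

**Condition 1** *Every cell has positive probability, and $p(x,z,w\mid y)$ is available.*

**Condition 2** *$W$ is conditionally independent of $(X,Y,Z)$ given $U$.*

**Condition 3** *$[d_{1y},d_{0t}]\neq0$ for all $y,t\in\{0,1\}$.*

Condition 3 says that the covariance vector of an exposed cell is never parallel to that of an unexposed cell. All three conditions follow from Conditions 1–4 of Shingaki et al. [2026a], as checked in Section A.4. The following theorem therefore contains their Theorem 1.

**Theorem 1** *Assume Conditions 1–3. For a cell $(x,y)$, define the observable numbers*

$$
s_t=\frac{[\mu_{x't}-\mu_{xy},\,d_{x't}]}{[d_{xy},\,d_{x't}]},\qquad t=0,1. \tag{3}
$$

*Then $s_0\ne s_1$, and*

$$
q_{xy}=\frac{s_0}{s_0-s_1},\qquad \kappa_{xy}=\frac1{s_1-s_0}. \tag{4}
$$

*Consequently, the conditional distributions of $Y_0$, $Y_1$ and $U$ in every cell are identifiable, with*

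$$
\begin{aligned}
\mathrm{PN}=p(Y_0=0\mid x_1,y_1)&=p(u_2\mid x_1,y_1)=1-q_{11},\\
p(Y_1=0\mid x_0,y_1)&=p(u_3\mid x_0,y_1)=1-q_{01},\\
p(Y_0=1\mid x_1,y_0)&=p(u_3\mid x_1,y_0)=q_{10},\\
\mathrm{PS}=p(Y_1=1\mid x_0,y_0)&=p(u_2\mid x_0,y_0)=q_{00}.
\end{aligned} \tag{5}
$$

The proof is in Section A.1.

### 3.2 ONE PROXY COVARIATE TOGETHER WITH ONE INSTRUMENTAL VARIABLE

Passing from $p(u\mid x,y)$ to $p(u)$ requires the prevalence $p(y_1)$. For this we add two conditions.

**Condition 4** *$Z$ is independent of $U$.*

**Condition 5** *$Z$ is not independent of $(W,Y)$. Equivalently, $p(z_1\mid w,y)$ is not constant over the pairs $(w,y)$ with $p(w\mid y)>0$.*

Condition 4 is part of the IV setting of Shingaki et al. [2026a]. Condition 5 holds, for example, whenever the distribution of $Z$ differs between cases and controls. Their fifth condition forces such a difference (Section A.4), so the next theorem contains their Theorem 2.

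**Theorem 2** *Under Conditions 1–4, $\zeta=p(z_1)$ is identified by*

$$
\zeta=\frac{\sum_x p(x\mid y_1)\,\{\kappa_{x1}+q_{x1}\,p(z_1\mid x,y_1)\}}{\sum_x p(x\mid y_1)\,q_{x1}}. \tag{6}
$$

*Put $e_y(w)=p(z_1,w\mid y)-\zeta\,p(w\mid y)$. If Condition 5 also holds, then $e_0(w)\ne e_1(w)$ for some $w$, and for every such $w$,*

$$
p(y_1)=\frac{e_0(w)}{e_0(w)-e_1(w)}. \tag{7}
$$

*Under Conditions 1–5, therefore, $p(u_1),\dots,p(u_4)$ are identifiable, and so is the PNS.*

Condition 5 cannot be weakened.

**Proposition 1** *Suppose that Conditions 1–4 hold and Condition 5 fails. Then every number in $(0,1)$ is the prevalence of a distribution that satisfies Conditions 1–4 and has the same $p(x,z,w\mid y)$. These distributions have distinct values of $p(u_1)$.*

The proofs are in Sections A.2 and A.3. Neither theorem depends on Proposition 1.

## 4 ESTIMATION

Take independent random samples of $N$ cases and $N$ controls. Substitute the sample frequencies into (4), (6) and (7), using in (7) a fixed $w$ with $e_0(w)\neq e_1(w)$. Under the conditions of the corresponding theorem, each formula is a rational function whose denominators are nonzero at the true distribution. The resulting estimators are consistent by continuity and asymptotically normal by the delta method. We claim no gain in efficiency over the estimators of Shingaki et al. [2026a].

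## 5 NUMERICAL EXAMPLE

The formulas can be checked by hand on the model in Table 1 of Shingaki et al. [2026a]. There $Z$ is independent of $U$ with $p(z_1)=1/2$. For $u_1,\dots,u_4$ respectively,

- $p(u)=1/16,\ 7/16,\ 1/16,\ 7/16$;
- $E[V\mid u]=(0.7,0.2),\ (0.15,0.05),\ (0.5,0.4),\ (0.1,0.2)$;
- $p(x_1\mid z_1,u)=1-p(x_1\mid z_2,u)=0.7,\ 0.15,\ 0.5,\ 0.1$.

Table 1: Observable quantities and the values of (3).

| $(x,y)$ | $p(x\mid y)$ | $p(z_1\mid x,y)$ | $\mu_{xy}$ | $d_{xy}$ | $s_0$ | $s_1$ |
|---|---|---|---|---|---|---|
| $(1,1)$ | $4/5$ | $7/32$ | $(35,11)/160$ | $77(11,3)/25600$ | $-160/77$ | $160/11$ |
| $(0,1)$ | $1/5$ | $2/5$ | $(6,3)/10$ | $(-1,1)/100$ | $10$ | $-10$ |
| $(1,0)$ | $4/11$ | $3/20$ | $(6,9)/40$ | $7(2,1)/800$ | $-20/7$ | $20$ |
| $(0,0)$ | $7/11$ | $7/8$ | $(1,1)/8$ | $(-1,3)/1600$ | $40$ | $-40$ |

Theorem 1 gives $\mathrm{PN}=7/8$ and $\mathrm{PS}=1/2$. Theorem 2 gives $\zeta=1/2$, $p(y_1)=5/16$ and $\mathrm{PNS}=7/16$. These are the true values.

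## 6 DISCUSSION

The original proof establishes the identifiability of $p(w\mid u)$ and of $p(u\mid x,y)$ in two lemmas before the theorem. Here both are consequences of the theorem: the first follows from (4) and equation (9) below, and the second is (5). The same calculation delivers $\kappa_{xy}$, which is the extra quantity needed to find the distribution of the IV among the doomed subjects.

The proof of Theorem 1 uses Condition 2 only through the fact that $E[V\mid X,Y,Z,U]$ is a function of $U$. Formula (4) thus holds for any square-integrable $Z\in\mathbb R$ and $V\in\mathbb R^2$ with this property, provided that the cells have positive probability and Condition 3 holds. In particular, continuous proxies need not be discretized. This property remains a strong assumption, because it conditions on the four-valued type rather than on all unmeasured covariates.

# Supplementary Material

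## A PROOFS

### A.1 PROOF OF THEOREM 1

By Condition 2, $E[V\mid X,Y,Z,U]=m(U)$ for some function $m$ on the four types. Fix a cell $(x,y)$ and drop the subscript $xy$ from $\mu,d,q,\kappa$. Let $m_t$ be the value of $m$ at the type $(Y_x=y,\,Y_{x'}=t)$.

In the cell, consistency gives $Y_x=y$, so $m(U)=m_0+Y_{x'}(m_1-m_0)$. By the tower property, $V$ and $m(U)$ have the same mean and the same covariance with $Z$ there. Hence

$$
\mu=m_0+q\,(m_1-m_0),\qquad d=\kappa\,(m_1-m_0). \tag{8}
$$

Condition 3 gives $d\neq0$, so $\kappa\ne0$ and

$$
m_t=\mu+\frac{t-q}{\kappa}\,d,\qquad t=0,1. \tag{9}
$$

The type $(Y_x=y,\,Y_{x'}=t)$ is also one of the two types of the cell $(x',t)$. Equation (9) for that cell shows that $m_t-\mu_{x't}$ is a multiple of $d_{x't}$. Therefore

$$
0=[m_t-\mu_{x't},\,d_{x't}]=[\mu-\mu_{x't},\,d_{x't}]+\frac{t-q}{\kappa}\,[d,\,d_{x't}].
$$

By Condition 3 and (3), this says that $s_t=(t-q)/\kappa$. Thus $s_1-s_0=1/\kappa$ and $q=-\kappa s_0$, which is (4). Within the cell, $Y_x=y$ and $Y_{x'}$ equals $1$ with probability $q$, which gives the remaining assertions. ∎

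### A.2 PROOF OF THEOREM 2

Every doomed subject is a case, and in the cell $(x,y_1)$ the indicator of $U=u_1$ equals $Y_{x'}$. By (2), the numerator of (6) is therefore $p(z_1,u_1\mid y_1)$ and the denominator is $p(u_1\mid y_1)$. The denominator is positive, since $\kappa_{x1}\ne0$ forces $q_{x1}>0$. The ratio is thus $p(z_1\mid u_1,y_1)=p(z_1\mid u_1)$, which equals $\zeta$ by Condition 4. Its terms are identified by Theorem 1.

Conditions 2 and 4 make $Z$ independent of $W$, so

$$
0=p(z_1,w)-\zeta\,p(w)=\{1-p(y_1)\}\,e_0(w)+p(y_1)\,e_1(w). \tag{10}
$$

If $e_0(w)=e_1(w)$ for all $w$, then (10) makes them all zero. This means $p(z_1\mid w,y)\equiv\zeta$, contrary to Condition 5. For any $w$ with $e_0(w)\ne e_1(w)$, equation (10) gives (7). Finally, $p(u)=\sum_{x,y}p(u\mid x,y)\,p(x\mid y)\,p(y)$. ∎

### A.3 PROOF OF PROPOSITION 1

We first show that $Z$ is independent of $(U,Y)$. Given $Y=y$, only three types occur: $u^*=(y,y)$, and $u^{(x)}=(Y_x=y,\,Y_{x'}=1-y)$ for $x=0,1$. Put $A(u)=E[(Z-\zeta)\mathbf 1\{U=u\}\mid y]$. Since $Z$ is independent of $(W,Y)$,

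$$
0=E[(Z-\zeta)\{V-m(u^*)\}\mid y]=\sum_x A(u^{(x)})\,\{m(u^{(x)})-m(u^*)\}.
$$

By (8), the two vectors in braces on the right are $\pm d_{xy}/\kappa_{xy}$, and they are linearly independent by Condition 3. Hence $A(u^{(0)})=A(u^{(1)})=0$. Also $A(u^*)=0$, because the three values sum to $E[Z-\zeta\mid y]=0$. This proves the independence.

Now keep the distribution of $(X,Z,W,U)$ given $Y$, and replace $p(y_1)$ by any $\pi\in(0,1)$. The available probabilities do not change, so Conditions 1 and 3 still hold. The joint distribution is multiplied by a positive function of $Y$. This preserves both $p(w\mid x,y,z,u)=p(w\mid u)$ and $p(z_1\mid u,y)=\zeta$, so Conditions 2 and 4 also still hold. The new probability of $u_1$ is $\pi\,p(u_1\mid y_1)$, which is strictly increasing in $\pi$. ∎

### A.4 COMPARISON WITH THE ORIGINAL CONDITIONS

Write S1–S5 for Conditions 1–5 of Shingaki et al. [2026a].

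**S1 and S2.** S1 requires $p(x,z,w\mid y)$ to be positive and available, which gives Condition 1. S2 includes $p(x,y,z,w\mid u)=p(x,y,z\mid u)\,p(w\mid u)$ wherever the left side is positive. Both sides sum to one, so the equality holds everywhere. This is Condition 2.

**S3 and S4.** S3 requires the determinants $p(z,w\mid x,y)-p(z\mid x,y)\,p(w\mid x,y)$ to be nonzero. In particular, $d_{xy}=c_{xy}(a_{xy},1)$ with $c_{xy}\neq0$. For $z=z_1$, S4 requires

$$
\begin{pmatrix}1&-a_{1y}\\1&-a_{0t}\end{pmatrix}
$$

to be invertible for all $y,t$. Thus $[d_{1y},d_{0t}]=c_{1y}c_{0t}(a_{1y}-a_{0t})\neq0$, which is Condition 3.

**S5.** For a pair $\alpha=(w,z)$, put

$$
G_\alpha=\{p(w\mid y_1)-p(w\mid y_0)\}\{p(z\mid y_1)-p(z\mid y_0)\},\qquad C_{\alpha y}=p(w,z\mid y)-p(w\mid y)\,p(z\mid y),
$$

and $\Delta_\alpha=C_{\alpha1}-C_{\alpha0}$. S5 requires the ratios

$$
\frac{G_\alpha C_{\beta0}-G_\beta C_{\alpha0}}{G_\beta\Delta_\alpha-G_\alpha\Delta_\beta},\qquad \alpha\ne\beta, \tag{11}
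$$

to have a common value in $(0,1)$. When $\alpha$ and $\beta$ share the same $w$, the ratio is $0/0$. We therefore read S5 as concerning the ratios that are defined, and use only that there is at least one. Then some $G_\alpha$ is nonzero, so $p(z_1\mid y_1)\ne p(z_1\mid y_0)$ and Condition 5 holds.

For completeness, the original expression (11) for the prevalence can also be recovered, although Theorem 2 does not need it. If $Z$ is independent of $W$, the law of total covariance with $\pi=p(y_1)$ gives

$$
0=C_{\alpha0}+\pi\Delta_\alpha+\pi(1-\pi)G_\alpha .
$$

Eliminating the last term between $\alpha$ and $\beta$, as in the original argument, shows that every defined ratio (11) equals $\pi$.
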